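# Faces of the Superposition Coding Region for Groupcasting over the Broadcast Channel: A Universality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shapes can occur on the boundary of the single-letter inner bound for groupcasting that is based on rate-splitting and superposition coding. For $K\ge3$ receivers and a fixed set of $2K+1$ messages, every non-empty, compact, convex, down-closed and effectively closed subset of $[0,1)^{K-2}$ occurs, under a fixed affine embedding, as a face of this bound for some channel with rational transition probabilities. The same set is a face of the capacity region, and hence of every convex region between the two. Convexity and effective closedness are also necessary for such a section of the superposition bound. In particular, for one fixed three-receiver channel carrying all seven messages, the inner bound, with or without binning, has an extreme point with uncomputable coordinates, and membership of rational rate points in it is undecidable.

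## I. Introduction

A single-letter inner bound replaces a search over codes of all lengths by an optimization over one use of the channel. One therefore expects it to be a simpler object than the capacity region. This paper tests that expectation for the discrete memoryless (DM) broadcast channel (BC) with general message sets.

For two receivers, the classical inner bounds come from the superposition coding of Cover [2] and Bergmans [3] and the binning of Marton [4]. Hajek and Pursley [5] studied the evaluation of a superposition region. Gohari and Anantharam [6] bounded the auxiliary alphabets in Marton's region, making it a finite-dimensional optimization. Marton's region is now known to be suboptimal [7], and Salek and Smith [8] have described the capacity region by a formula whose auxiliary alphabets cannot be bounded.

For any number of receivers and any message set, Romero and Varanasi [1] gave an inner bound based on rate-splitting and superposition coding, and a second one that adds binning. For each coding distribution, the first is built from polymatroids and a fixed cone. On the three-receiver combination network, it yields the capacity polytope of Grokop and Tse [9].

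Here, we ask how much of this polyhedral structure survives the union over coding distributions. We find an affine space of rates, of dimension $K-2$, in which convexity and a weak computability condition are the only restrictions on down-closed sections inside $[0,1)^{K-2}$. Our converse holds for arbitrary codes, so binning, structured codes and multi-letter extensions all leave the constructed faces unchanged.

The closest earlier results concern undecidability. Li [10] used tilings to show that conditional affine information inequalities are undecidable. Undecidability or uncomputability is also known for network coding and conditional independence [11], [12], the closed entropic cone [13], unconditional information inequalities [14], and Gaussian networks [15]. We know of no such result for a standard single-letter inner bound. In our three-receiver example, both the formula and the channel are fixed, and only the rate point varies.

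Several ideas are borrowed. The encoding of tilings by conditions on triples goes back to Kahr, Moore and Wang [16]. The form of our characterization follows Hochman and Meyerovitch [17]. Forcing an infinite structure by finitely many density constraints, and approximating it by sampling, are methods from graph limits [18]–[20]. The converse uses the conditionally independent copies of Zhang and Yeung [21]. The passage from conditionally generated codebooks to independent ones is by functional representation, as in the two-receiver comparison [22].

## II. Preliminaries

### A. The Discrete Memoryless Broadcast Channel

The channel has input $X\in\mathcal X$ and outputs $Y_1,\dots,Y_K$, all over finite alphabets. It is *rational* if its transition probabilities are rational. A family $\mathsf E$ of non-empty subsets of $[1{:}K]$ indexes independent uniform messages, and every receiver in $S$ wants $M_S$.

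The capacity region $\mathcal C$ consists of those $R\in\mathbb R_+^{\mathsf E}$ for which there are codes with deterministic encoders, lengths $n\to\infty$, message entropies $H(M_S)=nR_S+o(n)$, and vanishing average error probability.

### B. The Inner Bounds

Let $\mathsf F\supseteq\mathsf E$ be a family of non-empty subsets of $[1{:}K]$. Give it a *superposition order*, that is, a partial order in which $S\le S'$ implies $S\subseteq S'$. Put $\mathsf W_j=\{S\in\mathsf F:j\in S\}$. Consider finite random variables with law $p(q)\prod_S p(u_S\mid (u_{S'})_{S'>S},q)$, and let $X$ be a function of $(U_{\mathsf F},Q)$.

Non-negative split-rates $r_{S\to S'}$, for $S\in\mathsf E$, $S'\in\mathsf F$ and $S\subseteq S'$, define $R_S=\sum_{S'}r_{S\to S'}$ and $\hat R_{S'}=\sum_S r_{S\to S'}$. They are required to satisfy

$$
\hat R(\mathsf B)\le I(U_{\mathsf B};Y_j\mid U_{\mathsf W_j\setminus\mathsf B},Q) \tag{1}
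$$

for every $j$ and every down-set $\mathsf B$ of $\mathsf W_j$. Let $\mathcal R_{\sup}$ be the closure of the set of rates $R$ so obtained. Theorem 1 of [1] states that $\mathcal R_{\sup}\subseteq\mathcal C$.

We call a region $\mathcal R$ *intermediate* if $\mathcal R_{\sup}\subseteq\mathcal R\subseteq\mathcal C$ for some choice of $\mathsf F$ and order. Examples are $\mathcal R_{\sup}$, $\mathcal C$, and the closure of the binning region of [1, Theorem 3] taken with coded time-sharing.

### C. Notation

We write $R(\mathsf B)=\sum_{S\in\mathsf B}R_S$, and take logarithms to base two. A *face* of a convex set is a convex subset that contains every segment of the set whose interior it meets. A face of a face is a face. A set is *effectively closed* if an algorithm enumerates open boxes with rational vertices whose union is its complement.

## III. Faces of the Superposition-Based Inner Bound

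Fix $K\ge3$ and put

$$
S_0=[1{:}K],\qquad S_1=\{1,3\},\qquad S_2=[1{:}K]\setminus\{3\},\qquad S_3=\{2,3\}.
$$

Indices $j\in\{1,2,3\}$ are cyclic, so receiver $j$ belongs to $S_j$ and $S_{j+1}$. Let $\mathsf E_K$ consist of these four sets, all singletons, and the pairs $\{1,k\}$ with $k\ge4$. It has $2K+1$ members, and $\mathsf E_3$ is the complete message set.

For $\rho=(\rho_3,\dots,\rho_K)$, define the rate point $R[\rho]$ by

$$
\begin{gathered}
R_{\{k\}}=\rho_k,\qquad R_{\{1,k\}}=1-\rho_k\qquad(3\le k\le K),\\
R_{\{1\}}=\textstyle\sum_{k=3}^K\rho_k,\qquad R_{\{2\}}=R_{S_0}=\rho_3,\qquad R_{S_2}=R_{S_3}=1-\rho_3 .
\end{gathered} \tag{2}
$$

**Definition 1.** The *section* of a region $\mathcal R$ is $\{\rho:R[\rho]\in\mathcal R\}$. A *corner* is a non-empty compact set $\mathcal D\subset[0,1)^{K-2}$ such that $0\le\rho'\le\rho\in\mathcal D$ implies $\rho'\in\mathcal D$.

**Theorem 1.** *Let $K\ge3$, let the message set be $\mathsf E_K$, and let $\mathcal D$ be a convex, effectively closed corner. There is a rational $K$-receiver DM BC on which every intermediate region has section $\mathcal D$. Moreover, $R[\mathcal D]$ is a face of every convex intermediate region.*

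The proof is in Section V. The next theorem shows that its hypotheses cannot be relaxed.

**Theorem 2.** *For any $K$, $\mathsf E$ and $\mathsf F$, the region $\mathcal R_{\sup}$ does not depend on the superposition order. Given a rational channel and a rational $\epsilon>0$, one can compute a rational polytope $\mathcal P$ with $\mathcal P\subseteq\mathcal R_{\sup}\subseteq\mathcal P+[0,\epsilon]^{\mathsf E}$.*

*Proof.* See Appendix A. ∎

In particular, the two specializations in [1], to the inclusion order and to the discrete order, have the same closure.

**Corollary 1.** *For the message set $\mathsf E_K$, a corner is the section of $\mathcal R_{\sup}$ for some rational channel if and only if it is convex and effectively closed.*

*Proof.* Sufficiency is Theorem 1. By Theorem 2, the section is convex. Its complement is the union of the rational open boxes whose image under (2) misses one of the polytopes $\mathcal P+[0,\epsilon]^{\mathsf E}$. These boxes can be enumerated by linear programming. ∎

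## IV. Examples for Three- and Four-Receiver BCs

### A. Three Receivers

For $K=3$, the points (2) form the line

$$
R_1=R_2=R_3=R_{123}=\rho,\qquad R_{12}=R_{13}=R_{23}=1-\rho .
$$

An interval $[0,\alpha]$ is effectively closed exactly when $\alpha$ is the limit of a computable non-increasing sequence of rationals. By Corollary 1, these are exactly the $\alpha\in[0,1)$ for which $[0,\alpha]$ is the section of $\mathcal R_{\sup}$ on a rational channel.

**Corollary 2.** *There is a rational three-receiver DM BC, with all seven messages, such that membership of rational points is undecidable in every intermediate region. Every convex intermediate region of this channel has an extreme point all of whose coordinates are uncomputable.*

*Proof.* Let $\alpha$ be the sum of $4^{-i}$ over those $i\ge1$ for which the $i$th Turing machine never halts. Apply Theorem 1 to $[0,\alpha]$. The point $R[\alpha]$ is an endpoint of a face, so it is extreme. A membership test would compute $\alpha$ by bisection, and approximations to $\alpha$ solve the halting problem. ∎

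Theorem 2 still allows every rationally weighted sum-rate of $\mathcal R_{\sup}$ to be computed to any precision. What cannot be computed is the optimum under exact linear constraints on the rates.

### B. Four Receivers

**Corollary 3.** *There is a rational four-receiver DM BC, with message set $\mathsf E_4$, on which no intermediate region is first-order definable in $(\mathbb R,+,\cdot,\exp)$, even with real parameters. In particular, no such region is given by finitely many mutual information inequalities with bounded auxiliary alphabets.*

*Proof.* Let $\mathcal D$ be the smallest convex corner containing the points $(2^{-i},\tfrac12-4^{-i})$, $i\ge1$. It is the intersection of a computable sequence of rational closed half-planes, so Theorem 1 applies. The first coordinates of its extreme points form the set $\{0\}\cup\{2^{-i}:i\ge1\}$. This set would be definable if an intermediate region were. By Wilkie's theorem [23], however, every definable subset of $\mathbb R$ is a finite union of points and intervals. ∎

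## V. The Channel and the Proof of Theorem 1

At the rates (2), each receiver operates at its own capacity. We design the channel so that this forces the messages $M_{S_1},M_{S_2},M_{S_3}$ to act, at a typical time, as three geometrically distributed coordinates in a tiling. The bottom row of that tiling limits the private rates.

### A. Tilings

Choose a rational $\lambda_3\in(0,1)$ with $\rho_3\le\lambda_3$ on $\mathcal D$, and put $\lambda_k=1$ for $k\ge4$. Let $\Sigma=\{0,1\}^{\{3,\dots,K\}}$. For a sequence $s=(s_0,s_1,\dots)$ in $\Sigma$, define

$$
\psi_k(s)=\lambda_k\sum_{p\ge0}s_{p,k}\,2^{-p-1},\qquad 3\le k\le K .
$$

Every point of $\mathcal D$ equals $\psi(s)$ for some $s$.

A *tile system* consists of finitely many tiles, horizontal and vertical fitting relations, a set of left tiles, and a set of bottom tiles, each of which carries a symbol of $\Sigma$. A *tiling* places a tile $\tau(p,q)$ at each pair of integers $p,q\ge0$. Neighbors must fit, each $\tau(0,q)$ must be a left tile, and each $\tau(p,0)$ must be a bottom tile. The tiling *spells* the sequence carried by its bottom row.

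**Lemma 1.** *There is a tile system whose tilings spell exactly the sequences $s$ with $\psi(s)\in\mathcal D$.*

*Proof.* This is the standard encoding of a computation. A Turing machine has $s$ written on a read-only track of its one-way infinite tape. It enumerates the boxes covering the complement of $\mathcal D$, and halts when a prefix of $s$ confines $\psi(s)$ to one of them. It therefore runs forever exactly when $\psi(s)\in\mathcal D$.

Take the tile at $(p,q)$ to be the contents of cells $p-1,p,p+1$ at step $q$, including the head and its state, with a boundary symbol in cell $-1$. Horizontal fitting enforces agreement on overlaps, and vertical fitting enforces the update of the middle cell. Left and bottom tiles enforce the boundary symbol and the initial configuration. Omit all tiles that contain a halting state. ∎

### B. Labeled Triangles

A *labeling* of a graph gives each vertex $v$ two marks, $o(v)\in\{0,1\}$ and $\sigma(v)\in\Sigma$. It gives each ordered pair of adjacent vertices a tile $\tau(u,v)$ and a number $\delta(u,v)=-\delta(v,u)\in\{-2,\dots,2\}$.

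A labeled triangle is *legal* if the following hold for every ordering $u,v,w$ of its vertices.

- **(L1)** One can assign integers $p_u,p_v,p_w\ge0$ to the vertices so that $o$ indicates the value zero and, on each edge, $\delta(u',v')$ is $p_{v'}-p_{u'}$ clipped to $[-2,2]$.
- **(L2)** If $\delta(u,v)=0$, then $\sigma(u)=\sigma(v)$, $\tau(u,w)=\tau(v,w)$ and $\tau(w,u)=\tau(w,v)$.
- **(L3)** If $\delta(u,v)=1$, then $(\tau(u,w),\tau(v,w))$ fit horizontally and $(\tau(w,u),\tau(w,v))$ fit vertically.
- **(L4)** If $o(v)=1$, then $\tau(u,v)$ is a bottom tile carrying $\sigma(u)$, and $\tau(v,u)$ is a left tile.

Define three functions of an ordered edge $(u,v)$, with $\delta=\delta(u,v)$:

$$
\phi_1=2o(v)-1,\qquad \phi_2=\mathbf 1\{\delta=0\}-\mathbf 1\{\delta\ge1\},\qquad \phi_3=\mathbf 1\{\delta=1\}-\mathbf 1\{\delta=2\}.
$$

If $p_u$ is fixed and $p_v$ equals $p$ with probability $2^{-p-1}$, each has mean zero. The next lemma is a converse to this fact.

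Let $\Gamma$ be the complete tripartite graph whose parts $\Pi_1,\Pi_2,\Pi_3$ are copies of the positive integers. The *density* of a subset of a part is the limit, if it exists, of its proportion among the first $m^2$ vertices. A labeling is *balanced* if, for all $i$, $j$ and $u\in\Pi_j$, the average of $\phi_i(u,v)$ over the first $m^2$ vertices $v\in\Pi_{j+1}$ tends to zero.

**Lemma 2.** *Suppose a labeling of $\Gamma$ is balanced and all its triangles are legal. Then there is a sequence $s$ with $\psi(s)\in\mathcal D$ such that, in each part $\Pi_j$:*

*(a) the set $\{v:\sigma_k(v)=1\}$ has density $\psi_k(s)/\lambda_k$ for every $k$;*

*(b) the set of vertices $u$ with $\delta(w,u)\ne0$ for all $w\in\Pi_{j-1}$ has density zero.*

*Proof.* See Appendix B. ∎

### C. The Channel

An input letter consists of:

- a legal labeled triangle on the vertices $1,2,3$;
- for $j=1,2,3$, a triple of bits $a_j=(\ell_j,r_j,z_j)$ and a bit $e_j$, with $e_j=z_{j+1}$ whenever $\sigma_3(j+1)=0$;
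- for $k\ge4$, bits $g_k$ and $y_k$, with $g_k=y_k$ whenever $\sigma_k(2)=0$.

Let $c_j$ denote all labels of the edge $(j,j+1)$, including the marks of its two ends. Put $x_j=(a_j,a_{j+1},c_j,e_j)$, and append $g=(g_4,\dots,g_K)$ to $x_1$.

Receiver $k\ge4$ observes $(\ell_2,y_k)$. Receiver $j\le3$ observes $\ell_j$, and receiver 1 also observes $g$. In addition, receiver $j\le3$ observes the name $\kappa$ and the one-bit outcome $Z$ of a *test*, drawn independently of everything else. The tests are:

- **(T1)** the bit $e_j$;
- **(T2)** for each $i\in\{1,2,3\}$ and $b\in\{0,1\}$, the bit that equals $1$, $0$ or $r_{j+1}\oplus b$ according as $\phi_i(j,j+1)$ is $1$, $-1$ or $0$;
- **(T3)** the bit $r_{j+1}$, and its sum modulo two with each bit of a fixed binary encoding of $(a_j,\ell_{j+1},z_{j+1},c_j)$.

Test (T1) has probability $\lambda_3$, and the others share the remaining probability equally. The channel is rational. The noiseless bits of receiver $j\le3$, together with the outcomes of all its tests, determine $x_j$.

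Apart from $\kappa$, receiver $j$ sees $C_j$ bits per use, where $C_1=K-1$ and $C_j=2$ for $j\ge2$. Hence $R(\mathsf W_j)\le C_j$ on $\mathcal C$, with $\mathsf W_j$ taken within $\mathsf E_K$. The points (2) are exactly the solutions of

$$
R(\mathsf W_j)=C_j\quad(1\le j\le K),\qquad R_{S_0}+R_{S_j}=1\quad(j=1,2,3). \tag{3}
$$

**Lemma 3.** *Suppose $R\in\mathcal C$ and $R(\mathsf W_j)=C_j$ for all $j$. Then $R_{S_0}+R_{S_j}\ge1$ for $j=1,2,3$. If all three are equalities, then $R=R[\rho]$ with $\rho\in\mathcal D$.*

*Proof.* See Appendix C. ∎

### D. Proof of Theorem 1

By Lemma 3, the points of $\mathcal C$ that satisfy (3) form a face of a face of $\mathcal C$, and they lie in $R[\mathcal D]$. It remains to show that $R[\rho]\in\mathcal R_{\sup}$ for each $\rho\in\mathcal D$. By Lemma 4 in Appendix A, it suffices to verify (1) for the inclusion order, using independent auxiliaries $V_S$ with countable alphabets. We use no rate-splitting and no time-sharing.

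Choose $s$ with $\psi(s)=\rho$, and a tiling that spells it. Let $\omega_1,\omega_2,\omega_3$ be independent with $P(\omega_j=p)=2^{-p-1}$ for $p\ge0$. Label the triangle as in (L1) using these integers, give vertex $j$ the mark $\sigma(j)=s_{\omega_j}$, and give the pair $(i,j)$ the tile at position $(\omega_i,\omega_j)$. This triangle is legal.

The auxiliaries are as follows, all bits in them being fair and independent:

- $V_{S_j}=(\omega_j,a_j)$ for $j=1,2,3$;
- $V_{\{1\}}=(e_1',g_4',\dots,g_K')$, $V_{\{2\}}=e_2'$ and $V_{\{3\}}=e_3'$;
- $V_{\{k\}}=y_k'$ and $V_{\{1,k\}}=b_k$ for $k\ge4$.

All other auxiliaries are constant. Set $e_j=e_j'$ if $\sigma_3(j+1)=1$, and $e_j=z_{j+1}$ otherwise. Set $(g_k,y_k)=(g_k',y_k')$ if $\sigma_k(2)=1$, and $(g_k,y_k)=(b_k,b_k)$ otherwise.

Given $\kappa$, the bits seen by receiver $j$ are functions of $V_{\mathsf W_j}$. The right side of (1) is therefore their entropy given $(\kappa,V_{\mathsf W_j\setminus\mathsf B})$.

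For $k\ge4$, the messages of receiver $k$ form the chain $\{k\}\subset\{1,k\}\subset S_2\subset S_0$. The cumulative rates are $\rho_k,\,1,\,2-\rho_3,\,2$, and the corresponding entropies are $\rho_k,\,1,\,2,\,2$. So (1) holds.

For $j\le3$, a non-empty down-set $\mathsf B$ contains $\{j\}$. Apply the chain rule in the order $\ell_j$, $Z$, $g$.

- The bit $\ell_j$ contributes $\mathbf 1\{S_j\in\mathsf B\}$.
- The outcome $Z$ contributes at least $\rho_3$, through $e_j'$ in test (T1). If $S_{j+1}\in\mathsf B$, it contributes one bit, because every test is fair given $V_{S_j}$. For (T2), this uses the zero means of the $\phi_i$.
- For $j=1$, condition further on $(V_{S_1},V_{S_2},e_1')$. Then $g_k$ contributes one bit if $\{1,k\}\in\mathsf B$, and $\rho_k$ otherwise.

The first contribution covers the rates of $S_j$ and $S_0$, which sum to one, since $S_0\in\mathsf B$ implies $S_j\in\mathsf B$. The others add up to the remaining rates in $\mathsf B$. So (1) holds here too. ∎

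## VI. Conclusion

From three receivers on, the union over coding distributions can destroy the polyhedral structure of the groupcasting inner bound. Every convex, effectively closed corner of dimension $K-2$ appears as a face, and the bound is tight on that face.

Our construction needs common messages. It does not settle whether the same behavior occurs with private messages alone. The necessity of effective closedness is proved only for the bound without binning.

## Appendix A: Proof of Theorem 2

**Lemma 4.** *Let $Q$ and $V_S$, $S\in\mathsf F$, be independent with countable alphabets, and let $X$ be a function of them. Suppose split-rates for $R$ satisfy (1), with $V$ in place of $U$, for all down-sets of the inclusion order. Then $R\in\mathcal R_{\sup}$ for every superposition order.*

*Proof.* Fix $N$ and put $\beta=|\mathsf F||\mathcal X|(\log e)/N$.

*Sampling.* Draw independent copies $V_S(i)$, $i\in\mathbb Z_N$, of each $V_S$. Let $Q'$ consist of $Q$ and all these copies. Let the $J_S$ be independent uniform indices, and realize $V_S$ as $V_S(J_S)$.

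For $\mathsf A\subseteq\mathsf F$, let $p$ be the law of $X$ given $(V_{\mathsf A},Q)$, and let $\hat p$ be its law given $(J_{\mathsf A},Q')$. Given $(V_{\mathsf A},Q)$, the number $\hat p(x)$ is an average of indicators of mean $p(x)$, indexed by $\mathbb Z_N^{\mathsf F\setminus\mathsf A}$. Two of these are independent unless their indices agree in some coordinate. So $\hat p(x)$ has variance at most $|\mathsf F|p(x)/N$. By data processing and the $\chi^2$ bound on divergence,

$$
0\le H(Y_j\mid V_{\mathsf A},Q)-H(Y_j\mid J_{\mathsf A},Q')\le \mathbb E\,D(\hat p\,\|\,p)\le\beta .
$$

Thus $(J,Q')$ satisfies (1) to within $\beta$ for the inclusion order.

*Keys.* For $S\subsetneq S'$ in $\mathsf F$, let $\Theta_{S',S}$ be independent and uniform on $\mathbb Z_N$. Define

$$
U_S=\Big(J_S+\sum_{S'\supsetneq S}\Theta_{S',S},\ \ (\Theta_{S,S''})_{S''\subsetneq S}\Big).
$$

The map $(J,\Theta)\mapsto U$ is a bijection, so the $U_S$ are independent and uniform.

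For $\mathsf A\subseteq\mathsf F$, let $\mathsf A^\circ$ be the largest inclusion up-set inside $\mathsf A$. Then $U_{\mathsf A}$ determines $J_{\mathsf A^\circ}$. For each $S\in\mathsf A\setminus\mathsf A^\circ$, the first component of $U_S$ is masked by a key that appears nowhere else in $U_{\mathsf A}$. Hence

$$
H(Y_j\mid U_{\mathsf A},Q')=H(Y_j\mid J_{\mathsf A^\circ},Q').
$$

For any $\mathsf B\subseteq\mathsf W_j$, the right side of (1) for $U$ therefore equals that for $J$ at the inclusion down-set generated by $\mathsf B$. So $(U,Q')$ satisfies (1) to within $\beta$ for *all* subsets $\mathsf B$.

The variable $Q'$ matters only through the map from $U_{\mathsf F}$ to $X$ that it selects. There are finitely many such maps, so $Q'$ may be taken finite. Now replace each split-rate $r$ by $\max(r-\beta,0)$. Each left side of (1) either vanishes or falls by at least $\beta$, so all constraints hold. Each $R_S$ falls by at most $|\mathsf F|\beta$. Independent auxiliaries are admissible for every order, and letting $N\to\infty$ proves the lemma. ∎

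To prove Theorem 2, take a law that is admissible for some order. Let $V_S$ be a table of independent draws of $U_S$, one for each value of its conditioning variables, and generate $U_{\mathsf F}$ from these independent tables.

An inclusion up-set $\mathsf A$ is an up-set of the given order. Hence $U_{\mathsf A}$ is a function of $(V_{\mathsf A},Q)$, while $X$ is a function of $(U_{\mathsf A},V_{\mathsf F\setminus\mathsf A},Q)$. It follows that $H(Y_j\mid V_{\mathsf A},Q)=H(Y_j\mid U_{\mathsf A},Q)$. Lemma 4 applies, and so the order is immaterial.

For fixed $N$, the constraints at the end of the proof of Lemma 4 are linear in the split-rates and in the law of $Q'$ on the finite set of maps. For a rational channel, their coefficients are computable mutual informations. Replace these by non-negative rational lower bounds accurate to $\beta$, and project onto $R$. The resulting polytope satisfies $\mathcal P\subseteq\mathcal R_{\sup}\subseteq\mathcal P+[0,2|\mathsf F|\beta]^{\mathsf E}$. ∎

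## Appendix B: Proof of Lemma 2

We construct vertices $v_j^p\in\Pi_j$, for $p\ge0$, with two properties. First, $\delta(v_i^p,v_j^p)=0$ for $i\ne j$. Second, the set

$$
G_j^p=\{w\in\Pi_{j+1}:\delta(v_j^p,w)\ge0\}
$$

has density $2^{-p}$.

By the balance of $\phi_1$, each part has a vertex $v_j^0$ with $o(v_j^0)=1$. By (L1), these vertices have both properties.

Suppose the $v_j^p$ have been chosen. By the balance of $\phi_2$, the vertices $w\in\Pi_{j+1}$ with $\delta(v_j^p,w)\ge1$ have density $2^{-p-1}$. By the balance of $\phi_3$, those with $\delta(v_j^p,w)=1$ have density $2^{-p-2}$. Choose $v_{j+1}^{p+1}$ among the latter.

Applying (L1) to triangles with two old vertices gives $\delta(v_i^p,v_j^{p+1})=1$ for all $i\ne j$. Applying it to triangles with two new vertices then gives the first property. For $w\in\Pi_{j+1}$, two more applications give

$$
\delta(v_j^{p+1},w)\ge0\iff\delta(v_{j+2}^p,w)\ge1\iff\delta(v_j^p,w)\ge1 .
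$$

This proves the second property.

It also shows that $G_j^{p+1}\subseteq G_j^p$, and that $G_j^p\setminus G_j^{p+1}=\{w:\delta(v_j^p,w)=0\}$. These differences are disjoint and have densities $2^{-p-1}$, which sum to one. This gives (b). By (L2), $s_p=\sigma(v_j^p)$ does not depend on $j$, and $\sigma=s_p$ on $G_j^p\setminus G_j^{p+1}$. This gives (a).

Finally, consider $\tau(v_i^p,v_j^q)$ for $i\ne j$. By (L2), it is unchanged when $i$ or $j$ is replaced by the third index. These replacements connect all six pairs $(i,j)$, so the tile depends only on $(p,q)$. By (L3), applied to $(v_1^p,v_2^{p+1},v_3^q)$, and by (L4), these tiles form a tiling that spells $s$. Lemma 1 gives $\psi(s)\in\mathcal D$. ∎

## Appendix C: Proof of Lemma 3

Take a sequence of codes for $R$. Write $T=M_{S_0}$ and $A_j=M_{S_j}$, and take $\mathsf W_j$ within $\mathsf E_K$. Let $O_j$ be the $nC_j$ bits observed by receiver $j$, and let $\kappa^n$ be the names of its tests.

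### 1) Consequences of operating at capacity

Let $j\le3$. By Fano's inequality, for $\mathsf A\subseteq\mathsf W_j$,

$$
I(M_{\mathsf W_j};O_j\mid\kappa^n,M_{\mathsf A})\ge nR(\mathsf W_j\setminus\mathsf A)-o(n). \tag{4}
$$

With $\mathsf A=\emptyset$, this gives $H(O_j\mid\kappa^n)=nC_j-o(n)$ and $H(O_j\mid\kappa^n,M_{\mathsf W_j})=o(n)$.

List as $B_1,\dots,B_L$ the noiseless bits of receiver $j$ and the outcomes of all its possible tests at all times. Each is observed with probability at least a constant $p_0>0$, independently of the messages. As in the proof of Shearer's inequality, the chain rule gives

$$
H(O_j\mid\kappa^n,M_{\mathsf W_j})\ge p_0\sum_iH(B_i\mid B^{i-1},M_{\mathsf W_j})=p_0H(x_j^n\mid M_{\mathsf W_j}).
$$

Therefore

$$
H(x_j^n\mid M_{\mathsf W_j})=o(n). \tag{5}
$$

The bit $\ell_j$ belongs to both $x_j$ and $x_{j-1}$. Also, $M_{\mathsf W_j}$ and $M_{\mathsf W_{j-1}}$ are independent given $(T,A_j)$. Hence

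$$
H(\ell_j^n\mid T,A_j)\le H(\ell_j^n\mid M_{\mathsf W_j})+H(\ell_j^n\mid M_{\mathsf W_{j-1}})=o(n). \tag{6}
$$

Since $H(O_j\mid\kappa^n)=nC_j-o(n)$ forces $H(\ell_j^n)=n-o(n)$, we obtain $R_{S_0}+R_{S_j}\ge1$.

From now on assume equality, so that $R=R[\rho]$ with $\rho\ge0$. With $\mathsf A=\{S_0,S_j\}$, (4) gives $H(O_j\mid\kappa^n,T,A_j)\ge n(C_j-1)-o(n)$. Besides $\ell_j^n$ and the test outcomes $Z^n$, the string $O_j$ has only $n(C_j-2)$ bits. So by (6),

$$
H(Z^n\mid\kappa^n,T,A_j)\ge n-o(n). \tag{7}
$$

### 2) From one triangle to a large graph

Place $A_j$ at vertex $j$ of a triangle and $x_j^n$ on its edge $(j,j+1)$. Let $P$ be the joint law of these variables and $T$.

For any complete tripartite graph, define a *reference law* as follows. The variable $T$ and the vertex variables $A_u$ are independent, with $A_u$ distributed as $A_j$ when $u$ is in part $j$. Given all of them, the edge strings are independent. The string on an edge $(u,v)$ from part $j$ to part $j+1$ has law $P(x_j^n\mid T,A_u,A_v)$.

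Let $\Delta$ be the divergence of $P$ from the reference law of the triangle. Then

$$
\Delta\le\sum_{j=1}^3H(x_j^n\mid M_{\mathsf W_j})=o(n).
$$

Indeed, consider the law that draws all the messages, and then draws each $x_j^n$ independently from its conditional law given $M_{\mathsf W_j}$. The divergence of the true law from this one is the displayed sum. Discarding the messages other than $T,A_1,A_2,A_3$ leaves the reference law, because no two of receivers $1,2,3$ share a discarded message.

Now replace vertex 1, with its variable and its incident edge strings, by $m$ copies that are conditionally independent and identically distributed given all other variables. Do the same to vertex 2, and then to vertex 3. In the resulting graph, every triangle together with $T$ has law $P$. The joint law is invariant under permutations within each part.

The same copying operation carries reference laws to reference laws. By the chain rule, each step multiplies the divergence by at most $m$. Choose $m=m_n\to\infty$ so slowly that $m^3\Delta=o(n)$.

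A conditional mutual information is at most the divergence from any law under which the corresponding conditional independence holds. Hence, for $u$ in part $j$ and distinct $v,v'$ in part $j+1$,

$$
I(x_{uv}^n;x_{uv'}^n\mid T,A_u)=o(n), \tag{8}
$$

$$
I(x_{uv}^n;\text{all other edge strings}\mid T,A_u,A_v)=o(n). \tag{9}
$$

### 3) A balanced limit

Choose an independent uniform time $t\in[1{:}n]$, and read the labels on all edges at that time. Every triangle is legal. The marks at a vertex are consistent, because any edge entering it and any edge leaving it lie in a common triangle.

Pass to a subsequence of $n$ along which every finite portion of this labeling converges in law. The limit is a random labeling $\Lambda$ of $\Gamma$. Almost surely all its triangles are legal, and its law is invariant under finite permutations within each part.

Apply independent sequences of tests to $x_{uv}^n$ and $x_{uv'}^n$, with names $\kappa^n,\tilde\kappa^n$ and outcomes $Z^n,\tilde Z^n$. By (7) and (8),

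$$
H(Z^n,\tilde Z^n\mid\kappa^n,\tilde\kappa^n)\ge2n-o(n).
$$

Thus $H(Z_t,\tilde Z_t\mid\kappa_t,\tilde\kappa_t)\to2$. Each pair of tests has a fixed positive probability, so for each pair the two outcomes become independent fair bits in the limit.

In (T2), the average of $2Z-1$ over $b$ equals $\phi_i$. Consequently, under $\Lambda$,

$$
\mathbb E\,[\phi_i(u,v)\,\phi_i(u,v')]=0\qquad(v\ne v').
$$

The average of $\phi_i(u,\cdot)$ over the first $l^2$ vertices therefore has second moment at most $l^{-2}$. These bounds are summable, so $\Lambda$ is almost surely balanced.

Lemma 2 now supplies a random point $\psi(s)\in\mathcal D$. Its mean $\bar\rho$ lies in $\mathcal D$, because $\mathcal D$ is compact and convex. By Lemma 2(a) and bounded convergence, the original codes satisfy

$$
\lambda_k\Pr\{\sigma_k(j)=1\text{ at time }t\}\longrightarrow\bar\rho_k,\qquad j=1,2,3. \tag{10}
$$

### 4) The labels carry no private rate

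Fix $u\in\Pi_3$ and $v\in\Pi_1$. By Lemma 2(b) and permutation invariance, almost surely some $w\in\Pi_2$ has $\delta(w,u)=0$. For such a $w$, (L1) and (L2) show that the labels of $(w,u)$ and $(v,w)$ determine those of $(u,v)$.

Given $\epsilon>0$, choose $l$ so that, under $\Lambda$, such a $w$ occurs among the first $l$ vertices with probability greater than $1-\epsilon$. For large $n$, the labels of $(u,v)$ at time $t$ can then be recovered from the other edge strings with error probability at most $\epsilon$. Apply Fano's inequality at each time and let $\epsilon\to0$. The label string of $(u,v)$ thus has entropy $o(n)$ given the other edge strings. With (9), this yields

$$
H(c_3^n\mid T,A_3,A_1)=o(n). \tag{11}
$$

### 5) The private rates

For $k\ge3$, let $M'$ consist of all messages except $M_{\{k\}}$. Fano's inequality gives

$$
n\rho_k\le H(O_k\mid\kappa^n,M')+o(n),
$$

where $\kappa^n$ is absent when $k\ge4$.

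For $k=3$, (5) and (11) give $H(a_1^n,a_3^n,c_3^n\mid M')=o(n)$. Given these strings and $\kappa^n$, the only undetermined bits of $O_3$ are the outcomes of (T1) at times when $\sigma_3(1)=1$. By (10), their expected number is $n\bar\rho_3+o(n)$.

For $k\ge4$, (5) gives $H(x_1^n\mid M')=o(n)$. Given $x_1^n$, the only undetermined bits of $O_k$ are the $y_k$ at times when $\sigma_k(2)=1$. By (10), their expected number is $n\bar\rho_k+o(n)$.

Hence $0\le\rho\le\bar\rho\in\mathcal D$, and so $\rho\in\mathcal D$. ∎

## References

[1] H. Romero and M. K. Varanasi, "Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework," arXiv:2011.04745, 2020.

[2] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, 1972.

[3] P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, 1973.

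[4] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

[5] B. Hajek and M. Pursley, "Evaluation of an achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

[6] A. A. Gohari and V. Anantharam, "Evaluation of Marton's inner bound for the general broadcast channel," arXiv:0904.4541, 2009.

[7] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[8] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

[9] L. Grokop and D. N. C. Tse, "Fundamental constraints on multicast capacity regions," arXiv:0809.2835, 2008.

[10] C. T. Li, "The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint," *IEEE Trans. Inf. Theory*, 2022.

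[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[12] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv preprint, 2022.

[13] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[14] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

[15] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[16] A. S. Kahr, E. F. Moore and H. Wang, "Entscheidungsproblem reduced to the ∀∃∀ case," *Proc. Natl. Acad. Sci. USA*, 1962.

[17] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, 2010.

[18] L. Lovász and B. Szegedy, "Limits of dense graph sequences," *J. Combin. Theory Ser. B*, 2006.

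[19] H. Hatami and S. Norin, "Undecidability of linear inequalities in graph homomorphism densities," *J. Amer. Math. Soc.*, 2011.

[20] J. W. Cooper, D. Král' and T. L. Martins, "Finitely forcible graph limits are universal," *Adv. Math.*, 2018.

[21] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[22] L. Wang, E. Şaşoğlu, B. Bandemer and Y.-H. Kim, "A comparison of superposition coding schemes," arXiv:1302.1258, 2013.

[23] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, 1996.
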